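# Exact machine unlearning from integer data: a sharp threshold in numerical precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlearning a least squares fit from the pre-trained estimate, the forget samples and a subsample of the remaining data has an unavoidable cost when the data are Gaussian. We ask whether this cost persists for integer data such as counts and ratings. The answer depends on the number $b$ of binary digits kept in each coefficient. With $N$ samples, a subsample of size $n$ and fixed dimension $p$, there is an all-or-nothing transition at
$$b^*=\log_2N+\frac{p+1}{2}\log_2\frac{N}{\sqrt n},$$
with a window of bounded width. Below $b^*$, no procedure improves the order of the known unlearning cost. Above $b^*$, a tuning-free estimator returns the retrained model exactly. This holds under every absolutely continuous prior on the data distribution. We also prove distribution-wise guarantees in growing dimension with $O(p\log N)$ digits. In that regime the pre-trained coefficients alone determine the Gram matrix, with probability $1/\zeta(p(p+3)/2)+o(1)$.

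## 1 Introduction

Machine unlearning updates a fitted model so that it agrees with the model that would have been fitted without some of the data. For least squares this is a subtraction, provided that $X^\top X$ and $X^\top y$ were kept. Xie, Zhang and Li (2026) study the case where they were not. The analyst holds the pre-trained estimate, the forget set and $n$ of the $N_r$ remaining samples. They obtain the minimax rate
$$\sqrt{p/N_r}+\min\{\omega_f\delta,1\}\sqrt{p/n},\tag{1}$$
where $\omega_f$ is the forget proportion and $\delta$ is the distance between the two regression vectors. The second term, the unlearning cost, arises because the Gram matrix must be estimated from the subsample.

Their lower bound is built from Gaussian data, whereas their Yelp application regresses star ratings on word counts. For such data the pre-trained estimate is a vector of fractions whose denominators divide $\det X^\top X$. Its trailing digits could therefore carry information about the missing matrix.

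This leads to our question: is there still an unlearning cost when the data are integers, and how does the answer depend on the precision of the stored model?

### 1.1 Related work

Unlearning from stored sums goes back to Cao and Yang (2015), and Guo et al. (2020) use a Newton step with the full Hessian. The Unlearning Least Squares (ULS) estimator of Xie et al. (2026) estimates that Hessian from a subsample. It is the closest work to ours.

Several recent papers study the limits of unlearning from partial information. Cheng, Shomorony and Zhao (2026) derive error floors from datasets that produce identical observations. Radić, Singhal and Sanyal (2026) prove worst-case impossibility results for unlearning from the model and the forget set alone, including for ridge regression with one coefficient per category. Bhattacharjee et al. (2026) show by counting that the model and auxiliary state together need order $p^2$ numbers for exact ridge deletion. Counting does not decide whether the ordinary coefficients contain the required information, or whether fewer digits give a partial gain. We settle both points.

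Gamarnik and Zadik (2018) use lattice reduction to recover a rational regression vector from high-precision responses and a known continuous design. Here the design is unknown and all data are discrete, so no continuous randomness is available to exclude spurious solutions. Mironov (2012) shows in a different setting that low-order digits can leak data. We borrow the term all-or-nothing from Reeves, Xu and Zadik (2019).

Two of our lemmas adapt known methods. Lemma A.2 treats small and large primes separately, as in Ekedahl (1991) and Nguyen and Wood (2022), and uses the Fourier argument of Halász (1977). Lemma B.1 follows the approach of Eskin and Katznelson (1995) to counting singular symmetric matrices.

### 1.2 Our contributions

We propose Integer ULS (IULS), which is ULS with an integrality constraint on the sufficient statistics. With $O(p\log N)$ digits and $p=o(n)$, it equals the retrained estimate with probability tending to one. The second term of (1) then disappears. A variant needs no remaining data at all.

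For fixed $p$, we locate the necessary and sufficient precision to within a bounded number of bits, and show that IULS is rate optimal on both sides of it. The main tool is a counting argument which transfers Diophantine properties of a Lebesgue-random vector to the rational vector $(X^\top X)^{-1}X^\top y$.

### 1.3 Organization and notation

Section 2 introduces the estimator. Section 3 treats growing dimension, and Section 4 gives the sharp threshold. Section 5 discusses limitations. All proofs are in the supplement.

We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|_\infty$ for the largest absolute entry. Put $D=p(p+1)/2$ and $d=D+p$. Let $\mathbb L\cong\mathbb Z^d$ be the set of pairs $(S,t)$ with $S$ a symmetric integer $p\times p$ matrix and $t\in\mathbb Z^p$. Limits are taken as $N\to\infty$. The positive constants $c,C$ may change from line to line.

## 2 Problem set-up and the integer unlearning estimate

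### 2.1 Problem statement

The data are $N=N_r+N_f$ points $z=(x,y)\in\mathbb Z^{p+1}$, split into a remaining set $\mathcal D_r$ and a forget set $\mathcal D_f$ with $N_f\le N/2$. Data recorded to a fixed number of decimals are covered by rescaling. We treat $\mathcal D_f$ as fixed, so an independent random forget set is handled by conditioning.

Let $T=(G,h)=(X^\top X,X^\top y)\in\mathbb L$, and define $(G_r,h_r)$ and $(G_f,h_f)$ likewise. The pre-trained estimate, the retrained estimate and their difference are
$$\hat\theta_p=G^{-1}h,\qquad \theta^{\rm rtr}=G_r^{-1}h_r,\qquad \Delta=\theta^{\rm rtr}-\hat\theta_p .$$
The model is stored with $b$ binary digits after the point. That is, with $\eta=2^{-b}$, we keep $\bar\theta=\eta\lfloor\hat\theta_p/\eta\rfloor$, rounding coordinatewise.

An unlearning procedure sees $\bar\theta$, $\mathcal D_f$ and a uniform subsample $\widetilde{\mathcal D}_r\subseteq\mathcal D_r$ of size $n$, with design $\widetilde X$. Our upper bounds use only $|\bar\theta-\hat\theta_p|_\infty\le\eta$.

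### 2.2 Rationale for our proposal

Two facts about $T$ are available. The matrix $G$ is close to $\widetilde G=G_f+(N_r/n)\widetilde X^\top\widetilde X$, and $G\bar\theta$ is close to $h$. We weight them by their accuracies:
$$J(S,t)=\sqrt n\,\|S-\widetilde G\|+2^b\,\|S\bar\theta-t\| .$$
Over real pairs, $J$ is minimized at $(\widetilde G,\widetilde G\bar\theta)$, and $(S-G_f)^{-1}(t-h_f)$ is then exactly ULS. We minimize over integer pairs instead.

> **Algorithm 1 (IULS).** **Input:** $\bar\theta$, $\mathcal D_f$, $\widetilde X$.
>
> Find $(\widehat G,\hat h)\in\mathbb L$ with $J(\widehat G,\hat h)$ at most a fixed constant times $\min_{\mathbb L}J$.
>
> **Output:** $\hat\theta^{\rm iuls}=(\widehat G-G_f)^{-1}(\hat h-h_f)$.

This is an approximate closest vector problem in dimension $d$. The algorithm of Babai (1986) has Euclidean approximation factor $2^{d/2}$, so it implements Algorithm 1 in polynomial time when $p$ is fixed. The next lemma shows that the constraint preserves the rate of ULS.

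**Lemma 2.1.** *Suppose that $p=o(n)$ and*
$$\|G\|=O_P(N),\qquad\|G_r^{-1}\|=O_P(1/N),\qquad\|\widetilde G-G\|=O_P(N\sqrt{p/n}).\tag{2}$$
*Then $(A,a)=(\widehat G-G,\hat h-h)$ satisfies*
$$\|A\|=O_P(N\sqrt{p/n}),\qquad \|a-A\hat\theta_p\|=O_P(N\sqrt p\,\eta),\tag{3}$$
*and $\|\hat\theta^{\rm iuls}-\theta^{\rm rtr}\|=O_P(\|\Delta\|\sqrt{p/n}+\sqrt p\,\eta)$.*

## 3 Exact unlearning in growing dimension

### 3.1 Unlearning with a subsample

**Condition 1 (Non-degenerate integer data).** There are constants $K,\kappa>0$ such that the following hold.

- The matrix of forget samples has squared operator norm at most $KN$.
- The remaining samples are i.i.d. with sub-Gaussian norm at most $K$, and $\mathbb E[xx^\top]\succeq K^{-1}I$.
- For each $j\le p+1$, given the first $j-1$ coordinates of a remaining sample, its $j$th coordinate puts mass at least $\kappa$ on each point of a set $I_j$. This set is either $\{0,1\}$ or three consecutive integers, and may depend on the earlier coordinates.

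No linear model is assumed. For fixed $p$, the condition covers every positive distribution on a product of sets that each contain such an $I_j$.

For $k$ i.i.d. sub-Gaussian vectors, the sample second moment has error at most $C\{\sqrt{(p+u)/k}+(p+u)/k\}$ with probability $1-2e^{-u}$ (Vershynin, 2018, Exercise 4.7.3). Hence (2) holds when $p=o(n)$. Moreover, if $p=o(N)$, there is $C_0=C_0(K)\ge1$ such that
$$\mathcal E_0=\{C_0^{-1}NI\preceq G_r\preceq G\preceq C_0NI\}$$
has probability tending to one. In this section we consider precisions with
$$b-(p+1)\log_2(2C_0N)\to\infty .\tag{4}$$

**Theorem 3.1.** *Assume Condition 1, $p^6\log N=o(N)$ and $p=o(n)$.*

*(i) Under (4), with probability tending to one, $(\widehat G,\hat h)=T$ and hence $\hat\theta^{\rm iuls}=\theta^{\rm rtr}$.*

*(ii) If $n\le N_r/2$ and $b\le(p/8)\log_2N$, every procedure recovers $T$ with probability tending to zero.*

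Part (i) is uniform over the distributions in Condition 1. It applies in particular to the observation scheme of Xie et al. (2026), in which $\hat\theta_p$ is known exactly. When $\omega_f\delta\asymp1$, the rate (1) matches retraining only if $n\asymp N$. For integer data, any $n\gg p$ reproduces retraining itself. Part (ii) shows that the order $p\log N$ is necessary for recovering $T$.

### 3.2 Unlearning without remaining data

A fraction in lowest terms reveals its denominator, and the same holds for least squares. Let $\check G$ have the least operator norm among nonzero symmetric integer matrices $S$ with
$$\operatorname{dist}(S\bar\theta,\mathbb Z^p)\le\sqrt p\,\eta\|S\|,$$
and choose its sign so that its trace is nonnegative. Let $\check h$ be the integer vector nearest to $\check G\bar\theta$.

**Theorem 3.2.** *Assume Condition 1, $p^6\log N=o(N)$ and (4). Let $g$ be the greatest common divisor of the entries of $T$. Then*
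$$\mathbb P\{(\check G,\check h)=T/g\}\to1,\qquad \mathbb P(g=1)=1/\zeta(d)+o(1),$$
*where $\zeta$ is the Riemann zeta function.*

Thus $X^\top X$ is typically the smallest symmetric integer matrix that clears the denominators of $\hat\theta_p$. The limiting probability is $6/\pi^2$ for $p=1$, exceeds $0.96$ for $p=2$, and tends to one as $p\to\infty$.

This decoder does not use $\mathcal D_f$. Once it succeeds, it can serve any sequence of deletion requests exactly, including requests that depend on the data.

## 4 The sharp precision threshold

We now ask how many digits are needed, and what can be done with fewer.

**Condition 2 (Finite alphabet).** The dimension $p$ and a finite set $\mathcal Z\subset\mathbb Z^{p+1}$ are fixed, and the pairs $(xx^\top,xy)$, $(x,y)\in\mathcal Z$, affinely span $\mathbb R^d$. A distribution $P_r$ on $\mathcal Z$ is drawn from a fixed prior that has a density on the simplex. Given $P_r$, the remaining samples are i.i.d. from it. The forget samples are arbitrary points of $\mathcal Z$. Finally, $n\to\infty$, $n\le N_r/2$ and $\eta\le n^{-1/2}$.

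The spanning requirement holds, for example, for $\mathcal Z=\{0,1\}^{p+1}$. The last requirement says that the stored model is at least as precise as a fit to the subsample. Define
$$R=\frac N{\sqrt n},\qquad b^*=\log_2N+\frac{p+1}2\log_2R,\qquad r_N=\frac{\|\Delta\|}{\sqrt n}+2^{-b}.$$

### 4.1 Convergence analysis

**Theorem 4.1.** *Under Condition 2, $\|\hat\theta^{\rm iuls}-\theta^{\rm rtr}\|=O_P(r_N)$. If $b-b^*\to+\infty$, then*
$$\mathbb P(\hat\theta^{\rm iuls}=\theta^{\rm rtr})\to1 .$$

The value $b^*$ has a coding interpretation. Given the subsample, $T$ has about $R^d$ plausible values, while $\bar\theta$ has about $p(b-\frac12\log_2n)$ unpredictable bits. The latter equals $d\log_2R$ exactly when $b=b^*$. So, up to a bounded number of bits, the least squares coefficients are an optimal code for their own sufficient statistics, with the subsample as side information in the sense of Slepian and Wolf (1973).

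### 4.2 Optimality

A purpose-built code with fewer bits could still describe $G$ approximately, and its error would fall geometrically in $b$. The digits of $\hat\theta_p$ do not behave in this way.

**Theorem 4.2.** *Assume Condition 2 and $b-b^*\to-\infty$. For every sequence $\varepsilon_N\to0$,*
$$\sup_{\hat\theta}\ \mathbb P\big(\|\hat\theta-\theta^{\rm rtr}\|\le\varepsilon_Nr_N\big)\to0,$$
*where the supremum is over all possibly randomized functions of $(\bar\theta,\mathcal D_f,\widetilde{\mathcal D}_r)$.*

Once rounding error is negligible, further digits leave the optimal error at order $\|\Delta\|/\sqrt n$ until $b$ reaches $b^*$. There the error drops to zero.

To compare with (1), note that $\Delta=G^{-1}(G_f\theta^{\rm rtr}-h_f)$. Suppose that $N_f\to\infty$ and the forget samples are i.i.d. from a fixed positive distribution on $\mathcal Z$. Then $\|\Delta\|$ is of order $\omega_f\delta$ in probability. Since $\theta^{\rm rtr}$ is within $O_P(N^{-1/2})$ of the population parameter, Theorem 4.2 restores the unlearning cost in (1) below $b^*$, whenever that cost dominates.

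As a rough guide that ignores the $p$-dependent constants, $p=5$, $N=10^4$ and $n=100$ give $b^*\approx43$, which is within double precision. The sizes in the Yelp experiment of Xie et al. (2026) give $b^*\approx7900$, which suggests that their rate is the relevant one there.

## 5 Discussion

For integer data, the cost of least squares unlearning is determined by how the model is stored. This also bears on privacy. Applying Theorem 3.2 before and after the deletion of one record reveals its $(xx^\top,xy)$ exactly. The attack of Bertran et al. (2024), by contrast, estimates the covariance from auxiliary samples.

Our results have three limitations.

- The sharp location $b^*$ is proved for fixed $p$ and on average over $P_r$. The guarantee that holds for every distribution uses the precision (4), which for fixed $p$ is less than four times $b^*$.
- We have no algorithm that is polynomial in $p$. The task resembles key recovery in the cryptosystem of Goldreich, Goldwasser and Halevi (1997), so a computational barrier is possible.
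- Both covariates and responses must be discrete. Our conditions also exclude exact linear constraints on $G$, such as those created by an intercept or one-hot coding.

## References

- Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6.
- Bertran, M., Tang, S., Kearns, M., Morgenstern, J., Roth, A. and Wu, Z. S. (2024). Reconstruction attacks on machine unlearning: simple models are vulnerable. *NeurIPS*.
- Bhattacharjee, S., Farazi, M. T., Uddin, M. N., Sabrina, T. and Haider, C. M. R. (2026). Forgetting by rewriting. arXiv:2611.41496.
- Cao, Y. and Yang, J. (2015). Towards making systems forget with machine unlearning. *IEEE S&P*.
- Cheng, X., Shomorony, I. and Zhao, H. (2026). Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.
- Ekedahl, T. (1991). An infinite version of the Chinese remainder theorem. *Comment. Math. Univ. St. Pauli* 40.
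- Eskin, A. and Katznelson, Y. R. (1995). Singular symmetric matrices. *Duke Math. J.* 79.
- Gamarnik, D. and Zadik, I. (2018). High dimensional linear regression using lattice basis reduction. *NeurIPS*.
- Goldreich, O., Goldwasser, S. and Halevi, S. (1997). Public-key cryptosystems from lattice reduction problems. *CRYPTO*.
- Guo, C., Goldstein, T., Hannun, A. and van der Maaten, L. (2020). Certified data removal from machine learning models. *ICML*.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8.
- Mironov, I. (2012). On significance of the least significant bits for differential privacy. *ACM CCS*.
- Nguyen, H. H. and Wood, M. M. (2022). Local and global universality of random matrix cokernels. arXiv:2210.08526.
- Radić, L., Singhal, V. and Sanyal, A. (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
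- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Siegel, C. L. (1989). *Lectures on the Geometry of Numbers*. Springer.
- Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Xie, J., Zhang, L. and Li, S. (2026). Efficient machine unlearning with minimax optimality. arXiv:2604.05669.

# Supplementary Material

## A Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2.1

We have $\|G\bar\theta-h\|\le\|G\|\sqrt p\,\eta$. By (2), $J(G,h)=O_P(N\sqrt p)$, and so $J(\widehat G,\hat h)=O_P(N\sqrt p)$. The triangle inequality gives (3) with $\bar\theta$ in place of $\hat\theta_p$. Replacing $\bar\theta$ by $\hat\theta_p$ costs at most $\|A\|\sqrt p\,\eta$, and $\|A\|=o_P(N)$. The last claim follows from
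$$\hat\theta^{\rm iuls}-\theta^{\rm rtr}=(G_r+A)^{-1}(a-A\hat\theta_p-A\Delta).\qquad\square$$

### A.2 Arithmetic of the sufficient statistics

For the rest of Section A, assume Condition 1 and $p^6\log N=o(N)$. Constants depend only on $K$ and $\kappa$. Put
$$s_N=\frac{\kappa}{2p}\sqrt{N/\log N}.$$
Then $s_N/N^{1/4}\to\infty$ and $p^2/s_N\to0$.

**Lemma A.1.** *For each integer $2\le s\le s_N$, the law of $T$ modulo $s$ is within total variation distance $N^{-2}$ of uniform. This remains true conditionally on any fixed set of at most $N_r/2$ remaining samples.*

*Proof.* A nontrivial character of $(\mathbb Z/s)^d$, evaluated at the contribution of one sample $z$, equals $\exp(2\pi iQ(z)/s)$. Here $Q$ is a quadratic form whose coefficients are not all zero modulo $s$. Let $z_k$ be the last variable appearing in $Q$, and write
$$Q=Q_0(z_{<k})+z_kf(z_{<k})+qz_k^2$$
with $f$ linear.

Moving $z_k$ from $j$ to $j+1$ changes $Q$ by $f+q(2j+1)$. If $Q$ is constant modulo $s$ on $I_k$, then $f+q\equiv0$. This is immediate for $I_k=\{0,1\}$, and for three consecutive values it follows because $2q\equiv0$.

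The affine function $f+q$ is nonzero modulo $s$ with probability at least $\kappa$. Indeed, it is either a nonzero constant, or it takes different values at two consecutive values of its last variable. Hence no residue of $Q$ has probability above $1-\kappa^2$.

Let $Q'$ be an independent copy of $Q$. Since $1-\cos2\pi u\ge8u^2$ for $|u|\le1/2$,
$$|\mathbb Ee^{2\pi iQ/s}|^2=\mathbb E\cos\{2\pi(Q-Q')/s\}\le1-8\kappa^2/s^2 .$$
At least $N/4$ samples remain unconditioned. Summing over characters bounds the distance by $s^d\exp(-\kappa^2N/s^2)\le N^{2p^2}N^{-4p^2}\le N^{-2}$. $\square$

On $\mathcal E_0$, let $\nu$ be the exponent of the finite group
$$\Gamma=\{u\in\mathbb R^p:Gu\in\mathbb Z^p,\ h^\top u\in\mathbb Z\}/\mathbb Z^p .$$
If $A$ is an integer matrix with $A\hat\theta_p\in\mathbb Z^p$, each row of $AG^{-1}$ represents an element of $\Gamma$. Therefore, for integer $A$,
$$A\hat\theta_p\in\mathbb Z^p\quad\Longrightarrow\quad \nu AG^{-1}\text{ is an integer matrix.}\tag{5}$$

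**Lemma A.2.** $\nu=O_P(1)$.

*Proof.* **Part 1: small divisors.** Suppose that $s\le s_N$ divides $\nu$. Then some $u\in(\mathbb Z/s)^p$ of order $s$ satisfies $(Gu,h^\top u)\equiv0$, and so do its $\varphi(s)$ multiples by units, where $\varphi$ is Euler's function.

If $T$ is uniform modulo $s$, then $(Gu,h^\top u)$ is uniform on $(\mathbb Z/s)^{p+1}$, as one sees by changing basis so that $u=e_1$. Markov's inequality and Lemma A.1 give
$$\mathbb P(\mathcal E_0,\ s\mid\nu)\le\frac1{s\varphi(s)}+N^{-2}.\tag{6}$$

**Part 2: large primes.** Let $\mathcal E_1$ be the following event: for every prime $\ell\le(C_0N)^p$ and every nonzero $u\in\mathbb F_\ell^p$, at least $\kappa N_r/2$ remaining samples have $u^\top x_i\not\equiv0$. Each sample has this property with probability at least $\kappa$. Chernoff's bound gives
$$\mathbb P(\mathcal E_1^c)\le(C_0N)^{p(p+1)}e^{-\kappa N_r/8}\to0 .$$

Let $G_k$ be the leading $k\times k$ block of $G$. Let $g_k$ consist of the first $k$ entries of column $k+1$ of the matrix $(G,h)$. Call a prime $\ell>s_N$ *$k$-critical* if

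- $1\le\det G_k\le(C_0N)^p$;
- $G_k$ has rank $k-1$ modulo $\ell$, with kernel spanned by some $u$;
- $\alpha_i=u^\top z_{i,1:k}$ is nonzero modulo $\ell$ for at least $\kappa N_r/2$ remaining samples.

This property depends only on the first $k$ coordinates of the samples. There are at most $Cp$ such primes, because they divide $\det G_k$ and exceed $N^{1/4}$.

Condition on those coordinates and fix a $k$-critical prime. Up to a known constant, $u^\top g_k$ equals $\sum_i\alpha_iz_{i,k+1}$, a sum of independent terms. Each $z_{i,k+1}$ has mass at least $\kappa$ on each of two consecutive integers. So
$$|\mathbb E\exp(2\pi i\xi z_{i,k+1})|\le\exp\{-8\kappa^2\operatorname{dist}(\xi,\mathbb Z)^2\}.$$
Multiplication by a nonzero $\alpha_i$ permutes $\mathbb F_\ell$. By Fourier inversion and Hölder's inequality, the conditional probability that $u^\top g_k\equiv0$ is at most
$$\frac1\ell\sum_{j=0}^{\ell-1}\exp\{-cN\operatorname{dist}(j/\ell,\mathbb Z)^2\}\le\frac1\ell+\frac C{\sqrt N}\le\frac C{s_N}.$$
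The probability that this happens for some $k\le p$ and some $k$-critical prime is at most $Cp^2/s_N\to0$.

Now suppose that $\mathcal E_0\cap\mathcal E_1$ holds and a prime $\ell>s_N$ divides $\nu$. Then $(G,h)$ has rank below $p$ modulo $\ell$. Take the least $k$ for which $(G_k,g_k)$ has rank below $k$. The first $k-1$ rows of $G_k$ form $(G_{k-1},g_{k-1})$, so $G_k$ has rank exactly $k-1$. Thus $\ell$ is $k$-critical and $u^\top g_k\equiv0$. It follows that, with probability tending to one, no prime above $s_N$ divides $\nu$.

**Part 3: conclusion.** Fix $M$ and take $N$ large enough that $s_N\ge M^2$. An integer above $M$ with no prime factor above $s_N$ has a divisor in $(M,s_N]$. By (6),
$$\limsup\mathbb P(\nu>M)\le\sum_{s>M}\frac1{s\varphi(s)},$$
which is the tail of a convergent series. $\square$

**Lemma A.3.** *Fix an integer $B\ge1$. With probability tending to one, every integer matrix $V$ with $\|V\|\le B$ and $VG$ symmetric is a multiple of $I$.*

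*Proof.* We may assume $p\ge2$. Choose a prime $\ell\in[s_N/2,s_N]$, so that $\ell>2B$ for large $N$. By Lemma A.1, we may take $G$ to be uniform modulo $\ell$.

Let $V$ be non-scalar with rows $v_j$, and put $r=\min_\lambda\#\{j:v_j\ne\lambda e_j\}\ge1$. At most $(2B+1)(2p+1)^{(B^2+1)r}$ matrices $V$ have a given $r$.

Symmetry of $VG$ requires $v_j^\top Ge_k-v_k^\top Ge_j=0$ for all $j<k$. This linear form in the entries of $G$ has coefficients bounded by $2B$. It is trivial only if $(v_j^\top x)x_k=(v_k^\top x)x_j$ as polynomials, that is, only if $v_j=\lambda e_j$ and $v_k=\lambda e_k$ for a common $\lambda$. Each $j$ therefore lies in at least $\min\{r,p-1\}\ge r/2$ nontrivial forms, giving at least $pr/4$ in total.

Every row and column of $V$ has at most $B^2$ nonzero entries. So each form has at most $2B^2$ variables, and each variable occurs in at most $2B^2$ forms. Greedy selection gives at least $pr/(16B^4)$ nontrivial forms in disjoint sets of variables. These vanish modulo $\ell$ independently, each with probability $1/\ell$. The union bound is
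$$(2B+1)\sum_{r\ge1}\big\{(2p+1)^{B^2+1}\ell^{-p/(16B^4)}\big\}^r,$$
which tends to zero because $2p+1\le3^p$ and $\ell\to\infty$. $\square$

### A.3 Proof of Theorem 3.1

(i) Work on $\mathcal E_0$. The vector $(\det G)(a-A\hat\theta_p)$ is integral. By (3) and (4), its norm is $O_P\{\sqrt p\,\eta(C_0N)^{p+1}\}=o_P(1)$. So $a=A\hat\theta_p$ with probability tending to one.

By (5), $\nu AG^{-1}$ is then integral. Its norm is $O_P(\sqrt{p/n})=o_P(1)$ by (3) and Lemma A.2. Hence $A=0$ and $a=0$ with probability tending to one.

(ii) We have $\|\hat\theta_p\|\le\|G^{-1}\|^{1/2}\|y\|=O_P(1)$. Fix an integer $M\ge1$, and condition on the subsample and any auxiliary randomness. On $\{|\hat\theta_p|_\infty\le M\}$, a procedure has at most $(3M2^b)^p$ possible outputs. By Lemma A.1 with $s=\lfloor s_N\rfloor\ge N^{1/4}$, the probability that $T$ is among them is at most
$$(3M2^b)^ps^{-d}+N^{-2}\le(3MN^{-3/8})^p+N^{-2}\to0.\qquad\square$$

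### A.4 Proof of Theorem 3.2

Work on $\mathcal E_0$. The matrix $G/g$ is feasible, so $\|\check G\|\le\|G\|/g$. By (4), for large $N$,
$$\|\check G\hat\theta_p-\check h\|\le2\sqrt p\,\eta C_0N<1/\det G .$$
Hence $\check G\hat\theta_p=\check h$. By (5), $V=\nu\check GG^{-1}$ is integral. Also $VG$ is symmetric and $\|V\|\le\nu C_0^2=O_P(1)$.

By Lemma A.3, $V$ is scalar with probability tending to one. Then $(\check G,\check h)$ is a positive multiple of $T$ with integer entries, so it is an integer multiple of $T/g$. The norm bound shows that it equals $T/g$.

Finally, $g$ divides $\nu$, because $g^{-1}\mathbb Z^p/\mathbb Z^p\subseteq\Gamma$. For fixed $M$, Lemma A.1 shows that no prime $\ell\le M$ divides $g$ with probability $\prod_{\ell\le M}(1-\ell^{-d})+o(1)$. This probability differs from $\mathbb P(g=1)$ by at most $\mathbb P(\nu>M)+o(1)$, and the product differs from $1/\zeta(d)$ by at most $1/M$. Let $M\to\infty$. $\square$

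## B Proofs in Section 4

In this section, constants may depend on $p$, on $\mathcal Z$, and on the number $\gamma$ introduced below.

### B.1 Preliminaries

Events whose probability tends to zero under the uniform prior also have vanishing probability under any prior with a density. We may therefore take the prior to be uniform.

Let $m=|\mathcal Z|-1$, and let $\mathbf k$ and $\tilde{\mathbf k}$ be the count vectors of $\mathcal D_r$ and $\widetilde{\mathcal D}_r$. Then $\mathbf k$ is uniform on its $\binom{N_r+m}{m}$ possible values. For $\gamma\in(0,1)$ define
$$\mathcal R_\gamma=\big\{\min_zk_z\ge\gamma N,\ \ |\mathbf k-(N_r/n)\tilde{\mathbf k}|_\infty\le R/\gamma\big\}.$$
Uniformity of $\mathbf k$ and Chebyshev's inequality give $\limsup\mathbb P(\mathcal R_\gamma^c)\le C\gamma$.

The spanning condition implies that the covariates in $\mathcal Z$ span $\mathbb R^p$. So on $\mathcal R_\gamma$ we have $\|\hat\theta_p\|\le C$, and both $G/N$ and $G_r/N$ lie in a fixed convex body $\mathcal G=\{\Sigma:C_1^{-1}I\preceq\Sigma\preceq C_1I\}$.

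The map $\mathbf k\mapsto T$ is affine of rank $d$ on an $m$-dimensional hyperplane. In a ball of radius $\varrho\ge1$, at most $C\varrho^{m-d}$ count vectors share one value of $T$. Taking $\varrho=N$ gives, for every $T_0$,
$$\mathbb P(T=T_0,\ \mathcal R_\gamma)\le CN^{-d}.\tag{7}$$
With $q=n/N_r\le1/2$, the hypergeometric law can be written as
$$\mathbb P(\tilde{\mathbf k}\mid\mathbf k)=\frac{\prod_z\mathbb P\{\mathrm{Bin}(k_z,q)=\tilde k_z\}}{\mathbb P\{\mathrm{Bin}(N_r,q)=n\}} .$$
By Stirling's formula, this is at most $Cn^{-m/2}$ when $\min_zk_z\ge\gamma N$. Taking $\varrho=CR$ gives
$$\mathbb P(\tilde{\mathbf k}=\tilde{\mathbf k}_0,\ T=T_0,\ \mathcal R_\gamma)\le CR^{m-d}N^{-m}n^{-m/2}=CR^{-d}n^{-m}.\tag{8}$$

We use two standard facts (Siegel, 1989).

**(F1)** A lattice of rank $r$ has a Minkowski-reduced basis $w_1,\dots,w_r$. Its lengths are nondecreasing, their product is at most $C_r$ times the covolume, and $|\langle w_i,w_j\rangle|\le\|w_i\|^2/2$ for $i<j$. In particular, a covolume-one lattice in $\mathbb R^d$ with no nonzero vector shorter than $\tau$ has a fundamental cell of diameter at most $C\tau^{1-d}$.

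**(F2)** Suppose that a fundamental cell has diameter at most $\mu$. Then the number of lattice points in a set $\mathcal K$, times the covolume, is at most the volume of the $\mu$-neighbourhood of $\mathcal K$. It is at least the volume of the set of points whose closed $\mu$-ball lies in $\mathcal K$.

### B.2 Short vectors

For $\theta\in\mathbb R^p$ and $\rho\ge1$, define
$$\Lambda(\theta,\rho)=\big\{\big(A/\rho,\ \rho^{(p+1)/2}(a-A\theta)\big):(A,a)\in\mathbb L\big\}\subset\mathbb R^d .$$
This lattice has covolume one and depends only on $\theta$ modulo $\mathbb Z^p$. Let $\lambda(\theta,\rho)$ be the least sup-norm of a nonzero vector in it. Both theorems will follow once we show that $\lambda(\hat\theta_p,\rho)$ is rarely small.

**Lemma B.1.** *For $1\le r\le p$, at most $C\rho^{r(p+1)/2}$ symmetric integer matrices $A$ have rank $r$ and $|A|_\infty\le\rho$.*

*Proof.* The case $r=p$ is trivial, so let $r<p$. Let $W=(w_1,\dots,w_r)$ be a reduced basis of $\mathbb Z^p\cap\operatorname{range}(A)$. This lattice is primitive, so $W$ has an integer left inverse. Hence $A=WMW^\top$ with $M$ symmetric, integral and nonsingular.

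Choose powers of two with $1\le\beta_i\le\|w_i\|<2\beta_i$. By (F1), the normalized columns of $W$ have least singular value at least $c$. Therefore $|M_{ij}|\le H/(\beta_i\beta_j)$ with $H=C\rho$.

Put $\mu_i=\beta_i/\sqrt H$. Then
$$\mu_i\mu_{r+1-i}\le1\quad\text{for all } i.\tag{9}$$
Otherwise the block of $M$ with rows $\ge i$ and columns $\ge r+1-i$ would vanish, and $M$ would be singular. In particular, $\Pi=\prod_i\mu_i\le1$ and $\beta_i\le H$.

Fix the $\beta_i$. Given $w_1,\dots,w_{j-1}$, the inequalities in (F1) and the volume bound in (F2) leave at most $C\beta_1\cdots\beta_{j-1}\beta_j^{p-j+1}$ choices for $w_j$. So the number of $W$ is at most
$$CH^{pr/2}\,\Pi^p\prod_{i<j}\mu_i/\mu_j .$$
The number of $M$ is at most
$$C\prod_{i\le j}\max\{1,(\mu_i\mu_j)^{-1}\}=C\,\Pi^{-(r+1)}\prod_{i\le j}\max\{1,\mu_i\mu_j\}\le C\,\Pi^{-(r+1)}\prod_{i<j}\mu_j/\mu_i .$$
The last step uses $\mu_i\mu_j\le\mu_j/\mu_{r+1-i}$, from (9), and extends the product to all ordered pairs.

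Multiplying the two counts gives $CH^{pr/2}\Pi^{p-r-1}\le CH^{pr/2}$. There are at most $(1+\log_2H)^r\le C\rho^{r/2}$ choices of the $\beta_i$. $\square$

**Lemma B.2.** *For $0<\tau<1$ and $\rho\ge1$, the set $\{\theta\in\mathbb R^p/\mathbb Z^p:\lambda(\theta,\rho)\le\tau\}$ has measure at most $C\tau$.*

*Proof.* A nonzero lattice vector of sup-norm at most $\tau$ has $A\ne0$ and $|A|_\infty\le\rho$. If $A$ has rank $r$, then $r$ independent rows of $A$ define a measure-preserving map onto $\mathbb R^r/\mathbb Z^r$. So $A$ accounts for measure at most $(2\tau\rho^{-(p+1)/2})^r$. Sum over $A$ using Lemma B.1. $\square$

Lemma B.2 concerns a continuous $\theta$. It does not prevent the rational points $G^{-1}h$ from concentrating on the exceptional set. The next lemma rules this out, by showing that the non-exceptional set already accounts for almost all of them.

**Lemma B.3.** *If $1\le\rho=o(N)$, then $1/\lambda(\hat\theta_p,\rho)=O_P(1)$.*

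*Proof.* Put $L=(N/\rho)^{1/2}\to\infty$ and $\sigma=L(L/N)^{(p+1)/2}$, so that $N^D\sigma^p=L^d$. Define the periodic function
$$F(\theta)=\#\{(S,t)\in\mathbb L:S\in N\mathcal G,\ |t-S\theta|_\infty\le\sigma\},$$
and let $v_0=2^p\operatorname{vol}(\mathcal G)$. A nonsingular integer matrix preserves measure on the torus. Therefore
$$\int_{\mathbb R^p/\mathbb Z^p}F=(2\sigma)^p\,\#\{\text{integer }S\in N\mathcal G\}=(1+o(1))\,v_0L^d .$$

On the other hand, $F(\theta)$ counts the points of $\Lambda(\theta,N/L)$ in the convex body $L(\mathcal G\times[-1,1]^p)$, which has volume $v_0L^d$. By Lemma B.2, $\lambda(\theta,N/L)>L^{-1/d}$ outside a set of measure $CL^{-1/d}$. For such $\theta$, (F1) gives a cell of diameter $CL^{1-1/d}$, and (F2) gives $F(\theta)\ge(1-CL^{-1/d})v_0L^d$.

Let $E$ be any measurable subset of the torus. Subtracting the integral over $E^c$ from the total gives, uniformly in $E$,
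$$\int_EF\le\{\operatorname{meas}(E)+o(1)\}\,v_0L^d .\tag{10}$$

Fix $\tau<1/2$ and take $E=\{\theta:\lambda(\theta,\rho)\le2\tau\}$, which has measure at most $C\tau$. Call $(S,t)\in\mathbb L$ *bad* if $S\in N\mathcal G$, $\|S^{-1}t\|\le C$ and $\lambda(S^{-1}t,\rho)\le\tau$.

For a bad pair, consider the region $\{\theta:|t-S\theta|_\infty\le\sigma\}$. It lies in a fixed bounded cube and has volume $(2\sigma)^p/\det S\ge cL^dN^{-d}$. Each of its points is within $C\sigma/N$ of $S^{-1}t$. Moving $\theta$ by this distance changes the short vector of $\Lambda(S^{-1}t,\rho)$ by at most
$$C\rho^{(p+1)/2}\cdot\tau\rho\cdot\sigma/N=C\tau(L\rho/N)^{(p+3)/2}=o(\tau).$$
So, for large $N$, the whole region lies in $E$ modulo $\mathbb Z^p$.

The indicators of these regions sum to at most $F$. By (10), there are at most $\{C\tau+o(1)\}N^d$ bad pairs. By (7),
$$\limsup\mathbb P\{\lambda(\hat\theta_p,\rho)\le\tau,\ \mathcal R_\gamma\}\le C\tau .$$
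Let $\tau\to0$ and then $\gamma\to0$. $\square$

### B.3 Proof of Theorem 4.1

The bounds in (2) hold deterministically on $\mathcal R_\gamma$. Lemma 2.1 therefore applies and gives the first claim.

Now let $b-b^*\to\infty$, and put
$$\rho=R\min\{n^{1/4},\,2^{2(b-b^*)/(p+3)}\}.$$
Then $R=o(\rho)$ and $\rho=o(N)$. Since $2^{b^*}=NR^{(p+1)/2}$,
$$\rho^{(p+1)/2}N\eta=(\rho/R)^{(p+1)/2}2^{b^*-b}\le R/\rho .$$
By (3), the vector of $\Lambda(\hat\theta_p,\rho)$ associated with $(\widehat G-G,\hat h-h)$ has norm $O_P(R/\rho)=o_P(1)$. By Lemma B.3, it is zero with probability tending to one. $\square$

### B.4 Proof of Theorem 4.2

**Part 1: reduction to counting.** Given $\tilde{\mathbf k}$, the order of the subsample is independent of $T$. It therefore suffices to give a uniform bound over deterministic functions $\hat\theta$ of $(\bar\theta,\tilde{\mathbf k})$. Put
$$\rho=\{R/(N\eta)\}^{2/(p+3)}=R\,2^{2(b-b^*)/(p+3)} .$$
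Then $\rho\ge1$ because $\eta\le n^{-1/2}$, and $\rho=o(R)$.

Fix $\gamma$, $\tau$ and a value of $\tilde{\mathbf k}$. The quantities $\hat\theta_p$, $\bar\theta$, $\theta^{\rm rtr}$ and $r_N$ are all functions of $T$. Call a value of $T$ *successful* if

- it can occur together with $\tilde{\mathbf k}$ on $\mathcal R_\gamma$;
- $\lambda(\hat\theta_p,\rho)>\tau$;
- $\|\hat\theta-\theta^{\rm rtr}\|\le\varepsilon_Nr_N$.

We will show that
$$\#\{\text{successful }T\}\le C(\varepsilon_N+\tau^{1-d}\rho/R)\,R^d=o(R^d).\tag{11}$$

Any two successful values differ by at most $CR$, so their pre-trained estimates differ by at most $C/\sqrt n$. They therefore produce at most $C(\eta\sqrt n)^{-p}$ values of $\bar\theta$.

**Part 2: one value of $\bar\theta$.** Fix $\bar\theta$, which fixes the output $\hat\theta$. Take one successful $T_0$ with this $\bar\theta$, and let $\theta_0$ be its pre-trained estimate. Write $\theta_0-\hat\theta=\xi u$, with $\xi\ge0$ and $u$ a unit vector.

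Let $T=T_0+(A,a)$ be any successful value with the same $\bar\theta$. Then $\|A\|\le CR$ and
$$\|a-A\theta_0\|=\|G(\hat\theta_p-\theta_0)\|\le CN\eta .$$
Hence the point
$$(A',w')=\Big(\frac AR,\ \frac{a-A\theta_0}{N\eta}\Big)\in\frac\rho R\,\Lambda(\theta_0,\rho)$$
lies in a ball of radius $C$.

Next, $\|\Delta\|\le\|\theta^{\rm rtr}-\hat\theta\|+\xi+\sqrt p\,\eta$. For large $N$, success therefore implies $\|\theta^{\rm rtr}-\hat\theta\|\le C\varepsilon_N(\xi/\sqrt n+\eta)$, and so
$$\|h_r-G_r\hat\theta\|\le C\varepsilon_N(R\xi+N\eta).$$
The same bound holds for $T_0$. Subtracting the two residuals shows that
$$a-A\hat\theta=N\eta\,w'+R\xi\,A'u$$
has norm at most $C\varepsilon_N(R\xi+N\eta)$. Taking the inner product with $u$ gives
$$\left|\frac{N\eta\,u^\top w'+R\xi\,u^\top A'u}{N\eta+R\xi}\right|\le C\varepsilon_N .$$
The linear functional on the left equals one at $(uu^\top,u)$, so its norm is at least $c$. Thus $(A',w')$ lies in a slab of width $C\varepsilon_N$ inside the ball.

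The lattice $(\rho/R)\Lambda(\theta_0,\rho)$ has covolume $R^{-D}(N\eta)^{-p}$. By (F1), it has a cell of diameter at most $C\tau^{1-d}\rho/R=o(1)$. By (F2), the number of successful values with this $\bar\theta$ is at most
$$C(\varepsilon_N+\tau^{1-d}\rho/R)\,R^D(N\eta)^p .$$
Multiplying by $C(\eta\sqrt n)^{-p}$ proves (11).

**Part 3: conclusion.** There are at most $(n+1)^m$ values of $\tilde{\mathbf k}$. By (8) and (11), uniformly over $\hat\theta$,
$$\mathbb P(\|\hat\theta-\theta^{\rm rtr}\|\le\varepsilon_Nr_N)\le o(1)+\mathbb P\{\lambda(\hat\theta_p,\rho)\le\tau\}+\mathbb P(\mathcal R_\gamma^c).$$
Let $N\to\infty$, and then let $\tau,\gamma\to0$, using Lemma B.3. $\square$
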